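\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Approximation of Maximally Monotone Operators:\\ A Proof without Resolvents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Maximally monotone operators can be unbounded and set-valued, which puts them out of reach of uniform approximation by continuous models.
Furuya, Korolev and Yaguchi showed, using Minty's theorem and Yosida regularization, that encoder--decoder architectures do approximate them in a local graph distance.
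We give a short proof of their theorem from the definitions.
On a compact set, the problem reduces to finitely many linear inequalities, and a weighted average solves these continuously.
The same construction gives one sequence that works for all compact sets, and hence global graph convergence.
\end{abstract}

\section{Introduction}

Universality theorems in operator learning usually assume a continuous target.
Differential operators and subdifferentials need not be continuous, single-valued or defined everywhere, but many of them are maximally monotone.
For such targets, Furuya, Korolev and Yaguchi \cite{FKY} proposed to measure the error between graphs.
Their main theorem says that, on any compact subset of $H\times H$, the graph of a maximally monotone operator on a Hilbert space $H$ can be approximated by graphs of encoder--decoder architectures.

Their proof has three ingredients.
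Minty's surjectivity theorem \cite{MintyDuke} provides the resolvents, and with them the Lipschitz Yosida approximations.
These are shown to converge to the target in the graph sense.
A universality theorem for continuous operators \cite{GF} is then applied to each of them.
Thus the whole operator is regularized, although the conclusion concerns only one compact set. This suggests a question:
\[
\textbf{Can the approximation be built from finitely many points of the graph?}
\]

It can, and none of the three ingredients is then needed.
A good approximant has two tasks.
Its graph must pass near a finite net of the target graph, and it must avoid a compact set of points far from the target graph.
By maximality, each point to be avoided violates the monotonicity inequality against some point of the target graph.
By compactness, finitely many such inequalities exclude them all.
The inequalities are affine in the output variable, so they survive averaging.
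A continuous map that performs both tasks can therefore be written down as a weighted average.

\subsection{Related works}

The statement of Theorem~\ref{thm:local} and the definitions below are those of \cite{FKY}.
The only earlier arguments for it that we know are in that paper: the proof described above \cite[App.~A.8]{FKY}, and a quantitative variant for ReLU networks \cite[App.~C]{FKY}.
The variant estimates the distance between the graphs directly, but it still rests on resolvents and Minty's theorem.

Graph approximation of set-valued maps by continuous ones goes back to Cellina \cite{Cellina}, who treated upper semicontinuous maps with convex values.
Niksirat \cite{Niksirat} applied this result to finite-rank versions of everywhere defined maximally monotone operators.
Fitzpatrick and Phelps \cite{FP} gave another alternative to Yosida regularization, with bounded set-valued approximants.
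We use none of these results.

The devices in our proof are classical.
The solvability of the finite system in Lemma~\ref{lem:finite} is due to Minty \cite{MintyFinite}, and Debrunner and Flor \cite{DF} showed that a solution exists in the convex hull of the given values.
The symmetrization identity \eqref{eq:sym} and the covering by violated inequalities occur in the usual proof of their lemma; see \cite[Lem.~1.7]{Phelps}.
Brown and von Neumann \cite{BvN} used the sum of squared violations for symmetric games.
Our average is a selection by partition of unity, as in Michael \cite{Michael} and Browder \cite{Browder}, with Shepard's interpolation weights \cite{Shepard}.
Passing from a continuous map $B$ to the latent map $E_m\circ B\circ D_m$ is standard in operator learning; see G\"odeke and Fernsel \cite{GF}, who also obtain sequences independent of the compact set when the target is continuous.
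What we add is the reduction of the approximation theorem to these devices.

\subsection{Contribution}

\begin{enumerate}[(1)]
\item \textbf{An elementary proof of the approximation theorem.}
We prove \cite[Thm.~1]{FKY} under its original hypotheses (Theorem~\ref{thm:local}), from one lemma about finite sets (Lemma~\ref{lem:finite}).
The whole proof is in Appendices~\ref{app:finite} and~\ref{app:local}.
It uses compactness, one derivative and one average, and it quotes no theorem on monotone operators, convex duality or operator approximation.

\item \textbf{Global graph convergence as a by-product.}
In \cite{FKY} the architectures depend on the compact set, which the authors list as a limitation \cite[Sec.~5(a)]{FKY}.
Lemma~\ref{lem:finite} and a diagonal argument remove this dependence (Theorem~\ref{thm:global}).
\end{enumerate}

\subsection{Notation}

Throughout, $H$ is a real Hilbert space. We exclude $H=\{0\}$, where there is nothing to prove.
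The space $H\times H$ carries the Hilbert product norm, and $|\cdot|$ is the Euclidean norm.
The graph of an operator $A:D(A)\subset H\to2^H$ is $\gph(A):=\{(x,y):x\in D(A),\ y\in A(x)\}$.
We write $\conv$ for the convex hull and $s_+:=\max\{s,0\}$.

\section{Convergence of Graphs}

We use two ways of comparing operators through their graphs.

\begin{definition}[Graph convergence]
We write $A_m\xrightarrow{g}A$ if the following two conditions hold.
\begin{itemize}
\item Outer limit condition: if points $z_m\in\gph(A_m)$ converge along a subsequence, then the limit lies in $\gph(A)$.
\item Inner limit condition: $\dist(z,\gph(A_m))\to0$ for every $z\in\gph(A)$.
\end{itemize}
\end{definition}

\begin{definition}[Local graph distance]
For operators $A,B$ and a compact set $K\subset H\times H$, put
\[
d_{\mathrm{gph},K}(B,A):=\max\Bigl\{\sup_{z\in\gph(B)\cap K}\dist(z,\gph(A)),\ \sup_{z\in\gph(A)\cap K}\dist(z,\gph(B))\Bigr\},
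\]
where a supremum over the empty set is $0$.
\end{definition}

\section{Approximation of Maximally Monotone Operators}

We first state the lemma on finite monotone sets. We then recall the architectures and state the approximation theorems.

\subsection{Maximally monotone operators}

\begin{definition}[Monotone and maximally monotone operators]
A set $G\subset H\times H$ is \emph{monotone} if $\ip{x-a}{y-b}\ge0$ for all $(x,y),(a,b)\in G$.
An operator is \emph{maximally monotone} if its graph is monotone and lies in no larger monotone set.
\end{definition}

In particular, the graph $G$ of a maximally monotone operator is nonempty, and no point can be added to it:
\begin{equation}\label{eq:max}
(x,y)\notin G\quad\Longrightarrow\quad \ip{x-a}{y-b}<0\ \text{ for some }(a,b)\in G.
\end{equation}
This is all that we use of maximality. Monotonicity enters through the next lemma.

\begin{lemma}\label{lem:finite}
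Let $(a_1,b_1),\dots,(a_n,b_n)$, $n\ge1$, be points of a monotone set, let $Y:=\conv\{b_1,\dots,b_n\}$, and let $\delta>0$.
Then there are a continuous map $B:H\to Y$ and points $x_1,\dots,x_n\in H$ such that, for every $i\le n$,
\[
\|x_i-a_i\|<\delta,\qquad B(x_i)=b_i,\qquad \ip{x-a_i}{B(x)-b_i}>-\delta\quad\text{for all }x\in H.
\]
\end{lemma}

The lemma is proved in Appendix~\ref{app:finite}.
The points $a_i$ have to be moved because two of them may coincide while the corresponding $b_i$ differ.

\subsection{Encoder--decoder architectures}

\begin{definition}[Encoder--decoder approximation property]
The space $H$ has the \emph{EDAP} if there are integers $w_m\to\infty$ and $1$-Lipschitz maps $E_m:H\to\R^{w_m}$ and $D_m:\R^{w_m}\to H$, both vanishing at $0$, such that
\[
P_m:=D_m\circ E_m
\]
converges to the identity uniformly on each compact subset of $H$.
\end{definition}

\begin{definition}[Universal approximator]
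A class $\mathcal F$ of continuous functions is a \emph{universal approximator} if, for every $p$, each continuous map $\R^p\to\R^p$ is, on each compact set, a uniform limit of members of $\mathcal F$.
\end{definition}

An \emph{encoder--decoder architecture} is a map $D_m\circ\varphi\circ E_m$, where $\varphi\in\mathcal F$ maps $\R^{w_m}$ to itself.
Neither $E_m$ nor $D_m$ is assumed to be linear.

\subsection{Approximation result}

\begin{theorem}[{\cite[Thm.~1]{FKY}}]\label{thm:local}
Suppose that $H$ has the EDAP with maps $E_m,D_m$, that $\mathcal F$ is a universal approximator, and that $A:D(A)\subset H\to2^H$ is maximally monotone.
Then for each compact $K\subset H\times H$ there are $\varphi_m\in\mathcal F$, $m\in\mathbb N$, such that
\[
d_{\mathrm{gph},K}(D_m\circ\varphi_m\circ E_m,\,A)\to0\qquad(m\to\infty).
\]
\end{theorem}

Lemma~\ref{lem:finite} supplies a continuous map whose graph avoids the points of $K$ far from $\gph(A)$ and passes near all points of $\gph(A)\cap K$.
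Both properties persist when the map is replaced by an architecture close to it on a suitable compact set.
Appendix~\ref{app:local} gives the proof.

The map in Lemma~\ref{lem:finite} takes all its values in one compact polytope, so $P_m$ reproduces them with an error that is uniform in the input.
This lets us choose the sequence before the compact set.

\begin{theorem}\label{thm:global}
Under the hypotheses of Theorem~\ref{thm:local}, there are $\varphi_m\in\mathcal F$, $m\in\mathbb N$, such that the maps $A_m:=D_m\circ\varphi_m\circ E_m$ satisfy
\[
A_m\xrightarrow{g}A\qquad\text{and}\qquad d_{\mathrm{gph},K}(A_m,A)\to0\ \text{ for every compact }K\subset H\times H.
\]
\end{theorem}

This is proved in Appendix~\ref{app:global}.

\begin{remark}\label{rem:hyp}
The proof also shows which hypotheses Theorem~\ref{thm:local} needs. Both points below are verified in Appendix~\ref{app:hyp}.
\begin{enumerate}[(1)]
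\item Completeness of $H$ is not used. The proof thus applies in inner product spaces where Minty's surjectivity theorem is false.
\item If $\dim H=\infty$, even Lemma~\ref{lem:finite} can be skipped, and Theorem~\ref{thm:local} holds for every operator with nonempty graph. This fails for $H=\R$.
\end{enumerate}
\end{remark}

\section{Conclusion}

The approximation theorem of \cite{FKY} follows from finitely many monotonicity inequalities and a weighted average, and so does its global form.
The method has two limitations.
\begin{enumerate}[(a)]
\item It gives no rate, since the number of inequalities comes from compactness. For quantitative bounds such as those of \cite[App.~C]{FKY}, the Lipschitz constant of the Yosida approximation remains useful.
\item The approximants need not be monotone. We do not address the structure-preserving variant \cite[Cor.~1]{FKY}, whose architecture is modelled on the resolvent.
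\end{enumerate}

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:finite}}\label{app:finite}

\begin{proof}
Put $\ell_i(x,y):=\ip{x-a_i}{y-b_i}$, which is affine in $y$.

\medskip\noindent
\textbf{Step 1: For each $x\in H$, some $y\in Y$ satisfies $\ell_i(x,y)\ge0$ for all $i$.}
Let $y$ minimize the $C^1$ function $f:=\sum_i(-\ell_i(x,\cdot))_+^2$ on the compact set $Y$, and suppose that $f(y)>0$.
Put $r_i:=(-\ell_i(x,y))_+$, $t_i:=r_i/\sum_jr_j$ and $\bar b:=\sum_jt_jb_j\in Y$.
Symmetrizing in $i$ and $j$ gives
\begin{equation}\label{eq:sym}
\sum_it_i\,\ell_i(x,\bar b)=\sum_{i,j}t_it_j\ip{x-a_i}{b_j-b_i}=\frac12\sum_{i,j}t_it_j\ip{a_j-a_i}{b_j-b_i}\ge0.
\end{equation}
Hence the derivative of $f$ at $y$ in the direction $\bar b-y$ is
\[
2\sum_ir_i\bigl(\ell_i(x,y)-\ell_i(x,\bar b)\bigr)\le-2f(y)<0,
\]
which contradicts minimality. So $f(y)=0$.

\medskip\noindent
\textbf{Step 2: Averaging.}
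The function $g:=\delta+\min_i\ell_i$ is continuous, and $g(a_i,b_i)=\delta$ by monotonicity.
We can therefore choose pairwise distinct points $x_i$ with $\|x_i-a_i\|<\delta$ and $g(x_i,b_i)>0$.
Let $(y_j)_{j\ge1}$ be a dense sequence in $Y$ that begins with $b_1,\dots,b_n$, and define
\[
\rho_j(x):=2^{-j}\,g(x,y_j)_+\prod_{k\le n,\ k\ne j}\|x-x_k\|,
\qquad
B(x):=\frac{\sum_j\rho_j(x)\,y_j}{\sum_j\rho_j(x)}.
\]
At $x=x_i$ the weight $\rho_i$ is positive and all others vanish, so $B(x_i)=b_i$.
At any other $x$, some weight is positive by Step~1 and density.
Both series converge uniformly on bounded sets, so $B:H\to Y$ is continuous.
Finally, $\ell_i(x,y_j)>-\delta$ whenever $\rho_j(x)>0$, and averaging over $j$ gives $\ell_i(x,B(x))>-\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

\begin{proof}
Write $G:=\gph(A)$, fix $\varepsilon>0$, and consider the compact set
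\[
C:=\{z\in K:\dist(z,G)\ge\varepsilon\}.
\]

\noindent
\textbf{Step 1: A continuous map.}
By \eqref{eq:max}, the open sets $\{(x,y):\ip{x-a}{y-b}<-\delta\}$, with $(a,b)\in G$ and $0<\delta<\varepsilon$, cover $C$.
So there are $(a_1,b_1),\dots,(a_n,b_n)\in G$, $n\ge1$, and one $\delta\in(0,\varepsilon)$ such that each $(x,y)\in C$ satisfies $\ip{x-a_i}{y-b_i}<-\delta$ for some $i$.
Enlarge this list by a finite $\varepsilon$-net of $G\cap K$, and apply Lemma~\ref{lem:finite}.
We obtain a continuous map $B$ and finitely many points $x_i$ such that
\begin{enumerate}[(i)]
\item $\gph(B)\cap C=\emptyset$;
\item every point of $G\cap K$ is within $2\varepsilon$ of some $(x_i,B(x_i))$.
\end{enumerate}

\noindent
\textbf{Step 2: An architecture.}
Let $L\subset H$ be the compact set consisting of the $x_i$ and the first coordinates of the points of $K$.
Choose $\psi_m\in\mathcal F$ within $1/m$ of $E_m\circ B\circ D_m$ on the compact set $E_m(L)$, and put $B_m:=D_m\circ\psi_m\circ E_m$.
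Since $D_m$ and $P_m$ are $1$-Lipschitz,
\[
\|B_m(x)-B(x)\|\le\frac1m+\|B(P_m(x))-B(x)\|+\|P_m(B(x))-B(x)\|\qquad(x\in L).
\]
The last term tends to $0$ uniformly on $L$, by the EDAP on $B(L)$.
So does the middle term, by the EDAP on $L$ and the continuity of $B$ at the points of the compact set $L$.
Thus $B_m\to B$ uniformly on $L$.

\medskip\noindent
\textbf{Step 3: The distance.}
By (i) and compactness, $\|y-B(x)\|$ is bounded away from $0$ for $(x,y)\in C$.
Hence $\gph(B_m)$ misses $C$ for large $m$; that is, every point of $\gph(B_m)\cap K$ is within $\varepsilon$ of $G$.
By (ii), every point of $G\cap K$ is within $3\varepsilon$ of $\gph(B_m)$ for large $m$.
Therefore
\[
e_m:=\inf_{\varphi\in\mathcal F}d_{\mathrm{gph},K}(D_m\circ\varphi\circ E_m,\,A)\le3\varepsilon\qquad\text{for all large }m.
\]
As $\varepsilon$ was arbitrary, $e_m\to0$. Take $\varphi_m$ attaining the infimum up to $1/m$.
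\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}

\begin{proof}
\textbf{Step 1: Construction.}
The separable sets $D_m(\R^{w_m})$ have dense union, so $H$ is separable.
Let $(a_i,b_i)_{i\ge1}$ be a dense sequence in $G:=\gph(A)$.
Lemma~\ref{lem:finite}, applied to its first $n$ terms with $\delta=1/n$, gives a map $T_n:H\to Y_n$ with $Y_n$ compact, and points $x_{n,1},\dots,x_{n,n}$.
For fixed $n$, the EDAP and the continuity of $T_n$ give, for all large $m$,
\begin{equation}\label{eq:diag}
\sup_{y\in Y_n}\|P_m(y)-y\|\le\frac1n,
\qquad
\max_{i\le n}\|T_n(P_m(x_{n,i}))-b_i\|\le\frac1n.
\end{equation}
From now on, let $n=n(m)$ be the largest $n\le m$ satisfying \eqref{eq:diag}, or $1$ if there is none.
Then $n\to\infty$ as $m\to\infty$, and \eqref{eq:diag} holds for all large $m$.
Choose $\varphi_m\in\mathcal F$ within $1/n$ of $E_m\circ T_n\circ D_m$ on the closed ball of radius $n$ about $0$ in $\R^{w_m}$.
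Since $|E_m(x)|\le\|x\|$, the first bound in \eqref{eq:diag} gives, for large $m$,
\begin{equation}\label{eq:close}
\|A_m(x)-T_n(P_m(x))\|\le\frac2n\qquad\text{whenever }\|x\|\le n.
\end{equation}

\noindent
\textbf{Step 2: Inner limit condition.}
By \eqref{eq:diag} and \eqref{eq:close}, $(x_{n,i},A_m(x_{n,i}))\to(a_i,b_i)$ for each $i$.
The $1$-Lipschitz functions $\dist(\cdot,\gph(A_m))$ thus tend to $0$ on a dense subset of $G$.
Hence they tend to $0$ on all of $G$, and uniformly on $G\cap K$ for each compact $K$.

\medskip\noindent
\textbf{Step 3: Outer limit condition.}
Suppose that $(u_m,A_m(u_m))\to(x,y)$ along a subsequence.
Then $P_m(u_m)\to x$ by the EDAP, and $T_n(P_m(u_m))\to y$ by \eqref{eq:close}.
Passing to the limit in
\[
\ip{P_m(u_m)-a_i}{T_n(P_m(u_m))-b_i}>-\frac1n\qquad(i\le n)
\]
gives $\ip{x-a_i}{y-b_i}\ge0$ for every $i$.
By density and \eqref{eq:max}, $(x,y)\in G$. This proves $A_m\xrightarrow{g}A$.

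In particular, for compact $K$ and $\varepsilon>0$, the compact set $\{z\in K:\dist(z,G)\ge\varepsilon\}$ meets $\gph(A_m)$ for only finitely many $m$.
Together with Step~2, this gives $d_{\mathrm{gph},K}(A_m,A)\to0$.
\end{proof}

\subsection{Proof of Remark~\ref{rem:hyp}}\label{app:hyp}

\begin{proof}
(1) The only vector series above, the one defining $B$, lies in the finite-dimensional span of $b_1,\dots,b_n$. So completeness is never used.
To see that Minty's theorem needs it, let $H$ be the finitely supported sequences in $\ell^2$, let $S$ be the right shift, and put $A:=I-S$.
This operator is monotone because $\|S\|=1$.
It is maximal: if $\ip{x-a}{y-Aa}\ge0$ for all $a$, then taking $a=x+s(y-Ax)$ and letting $s\downarrow0$ gives $y=Ax$.
But for $\lambda>0$ the equation $(I+\lambda A)u=(1,0,0,\dots)$ forces $u_k=\lambda^{k-1}/(1+\lambda)^k$ for all $k$, so it has no solution in $H$.

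\medskip
(2) Steps~2 and~3 of Appendix~\ref{app:local} use only the continuity of $B$ and properties (i) and (ii).
Let $\dim H=\infty$ and let $G$ be any nonempty graph.
Take a finite $\varepsilon$-net $(a_i,b_i)$ of $G\cap K$ and distinct points $x_i$ with $\|x_i-a_i\|<\varepsilon/2$. Put
\[
B_0(x):=\sum_ib_i\prod_{k\ne i}\frac{\|x-x_k\|}{\|x_i-x_k\|},
\]
so that $B_0(x_i)=b_i$.
The compact set $\{y-B_0(x):(x,y)\in K\}$ contains no ball, so it omits some $v$ with $\|v\|<\varepsilon/2$.
Then $B:=B_0+v$ satisfies (ii), and its graph misses all of $K$, which gives (i).

For $H=\R$, take the graph $G=\bigl((-\infty,0]\times\{0\}\bigr)\cup\bigl([0,\infty)\times\{1\}\bigr)$ of \cite[Ex.~4]{FKY} and $K=[-1,1]^2$.
A continuous function whose graph passes near both $(0,0)$ and $(0,1)$ takes the value $1/2$ near $0$.
Its graph therefore contains a point of $K$ at distance at least $1/2$ from $G$.
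\end{proof}

\end{document}
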